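\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Topt}{\Theta_{\rm OPT}}
\newcommand{\Kopt}{K_{\rm OPT}}

\title{Initializing Services for Diverse Users: A Proof by Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the guarantee of Bose et al.\ for initializing $k$ services. Their algorithm repeatedly draws a user with probability proportional to current loss and places a service at that user's preference. Its expected total loss is at most $\Kopt(2+\log k)$ times the optimum, where $\Kopt$ measures how well the users' losses align. The usual proofs of such bounds either run a two-parameter induction, or estimate two parts of the loss separately and sum an error term over the rounds.

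We give a one-page, self-contained proof with the same assumptions and the same constant. It treats all rounds alike and follows one potential, in which the expected rise from a wasted draw is cancelled by the expected fall from a useful one. No error term is left to sum. The potential does not involve the number of remaining rounds, so the same argument also gives the ratio $\Kopt(1+\log(1+k/\Delta))$ for $k+\Delta$ services.
\end{abstract}

\section{Introduction}\label{sec:intro}

A provider has to choose $k$ services for $n$ users. User $i$ has a preference $\phi_i\in\R^d$, suffers loss $\cL_i(\theta,\phi_i)$ from a service $\theta\in\R^d$, and takes the best service on offer. The provider's problem is
\begin{equation}\label{eq:problem}
\operatorname*{minimize}_{\theta_1,\dots,\theta_k\in\R^d}\quad \sum_{i=1}^n\min_{l\in[k]}\cL_i(\theta_l,\phi_i).
\end{equation}
\citet{bose} proposed the algorithm AcQUIre for this problem. It extends $k$-means++ \citep{av} to losses that vary from user to user, and their main theorem bounds its approximation ratio by $\Kopt(2+\log k)$. Our aim is a simpler proof of that theorem.

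\textbf{Motivation.} Call an optimal cluster \emph{covered} once one of its users has been drawn, and call a draw from an already covered cluster \emph{wasted}. The proof in \citep{bose} establishes two estimates for a single cluster, one for the uniform first draw and one for later draws. For the effect of wasted draws it then cites the double induction of \citet[Lemma 3.3]{av}.

The simplest replacement for that induction that we know is the potential argument of \citet{dasgupta}. It computes the drift of a potential for the uncovered clusters. Besides this computation and the two single-cluster estimates, it has two further steps.
\begin{itemize}[itemsep=0pt]
\item \textbf{A separate bound for covered clusters.} Their expected loss is bounded at every time $t$, by going back to the round in which each was first covered.
\item \textbf{Summation of errors.} The potential drifts upward. Since at least $k-t$ clusters are uncovered at time $t$, the drift is at most the covered loss divided by $k-t$. One inserts the preceding bound, sums over $t$, and adds the final covered loss.
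\end{itemize}

\textbf{Contributions.}
\begin{itemize}[itemsep=0pt]
\item We prove the theorem of \citep{bose} at full strength from two lemmas, each about a single round (cf.~Section~\ref{sec:main} and Appendix~\ref{app:main}). We keep Dasgupta's drift computation and one single-cluster estimate. The two steps above are replaced by a cancellation within each round, and the first draw needs no lemma of its own. The only outside tool is the Cauchy--Schwarz inequality.
\item We obtain a guarantee for $k+\Delta$ services from the same proof, by adding $\Delta$ empty clusters (cf.~Section~\ref{sec:extra}).
\end{itemize}

\subsection{Related Work}

\textbf{Analyses of $k$-means++.} The division into covered and uncovered clusters, the use of Cauchy--Schwarz, and the idea of the single-cluster estimate are due to \citet{av}. Lemma~\ref{lem:cluster} condenses the version of that estimate in \citep{bose}. \citet{ding} carry the same induction over to another class of losses. Dasgupta's argument is reproduced and adapted in \citep{bers,clnss}, and the recent sharp analyses of \citet{reddy} and \citet{kn} refine it. These last two papers obtain better constants, for Euclidean $k$-means and for powers of a metric respectively, by much longer arguments.

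\textbf{Origins of the potential.} Our proof stays within this framework, and each part of our potential \eqref{eq:potential} has a precedent. The term $wA$ is Dasgupta's potential. The quantity $G$ is a variant of the supermartingale that \citet{mrs} use for the covered loss. The whole expression has the form of the induction hypothesis in \citep{av}, except that our harmonic number is indexed by the uncovered clusters and theirs by the remaining draws. The closest precedent for the cancellation is in \citet[Section 2.1]{reddy}. There a harmonic clock drops when a cluster is covered, and the drop pays for a waiting cost in a per-cluster induction built on top of Dasgupta's bound. What we add is that such a drop pays for Dasgupta's drift itself, so that the whole theorem follows from one inequality for one round.

\textbf{Notation and Terminology.} For a finite set $\Theta$ of services and a set $\cB$ of users, let $\cL_i(\Theta,\phi_i)=\min_{\theta\in\Theta}\cL_i(\theta,\phi_i)$ and $\cL(\Theta,\cB)=\sum_{i\in\cB}\cL_i(\Theta,\phi_i)$. Logarithms are natural. We write $S_u=1+\frac12+\dots+\frac1u$ and $S_0=0$, so that $S_k\le 1+\log k$.

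\section{Problem Setup}\label{sec:setup}

The losses are nonnegative and satisfy the two assumptions of \citep{bose}.

\begin{assumption}[Unique Minimizer]\label{ass:unique}
For each user $i$, the loss $\cL_i(\theta,\phi_i)$ vanishes exactly when $\theta=\phi_i$.
\end{assumption}

\begin{assumption}[Approximate Triangle Inequalities]\label{ass:triangle}
There are constants $c_{ij}=c_{ji}>0$ such that, for all users $i,j$ and all $\theta\in\R^d$,
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $c_{ij}\cL_i(\theta,\phi_i)\le\cL_j(\theta,\phi_j)+\cL_j(\phi_i,\phi_j)$,
\item $c_{ij}\cL_i(\phi_j,\phi_i)\le\cL_j(\theta,\phi_j)+\cL_i(\theta,\phi_i)$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:c}
The assumptions force $c_{ij}\le1$. If $\phi_i\ne\phi_j$, put $\theta=\phi_j$ in (ii). If $\phi_i=\phi_j$, take any $\theta\ne\phi_i$ and add the inequalities (i) for the pairs $(i,j)$ and $(j,i)$.
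\end{remark}

\textbf{Objective.} The algorithm's total loss is compared with the optimal value of \eqref{eq:problem}.

\begin{definition}\label{def:clusters}
Let $\Topt$ be a set of $k$ services that minimizes $\cL(\Theta,[n])$. Assign each user to a best service in $\Topt$, breaking ties arbitrarily. This splits $[n]$ into a family $\mathcal C(\Topt)$ of $k$ \emph{clusters}, some of which may be empty. For a nonempty cluster $\cB$, let $\theta_\cB$ be its service, and put
\[
\gamma_\cB=\min_{j\in\cB}\sum_{i\in\cB}c_{ij},\qquad
\Gamma_\cB=\max_{j\in\cB}\sum_{i\in\cB}\frac1{c_{ij}}.
\]
The constant of \citep{bose} is $\Kopt=\max_\cB 4\Gamma_\cB/\gamma_\cB$, where the maximum is over the nonempty clusters.
\end{definition}

\section{Algorithm \& Main Results}\label{sec:main}

Algorithm~\ref{alg} recalls AcQUIre. We call each of its $k$ draws a \emph{round}. If the total loss reaches zero, the remaining rounds draw nobody and leave the services unchanged.

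\begin{algorithm}[h]
\caption{AcQUIre \citep{bose}}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $j$ uniformly from $[n]$, query $\phi_j$, and put $\Theta_1=\{\phi_j\}$.
\FOR{$t=2,\dots,k$}
\STATE Observe the current losses, and draw $j\in[n]$ with probability proportional to $\cL_j(\Theta_{t-1},\phi_j)$.
\STATE Query $\phi_j$ and put $\Theta_t=\Theta_{t-1}\cup\{\phi_j\}$.
\ENDFOR
\STATE Return $\Theta_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\citet[Theorem 3.1]{bose}}]\label{thm:main}
Under Assumptions~\ref{ass:unique} and~\ref{ass:triangle}, the output of Algorithm~\ref{alg} satisfies
\[
\E\,\cL(\Theta_k,[n])\le\Kopt\,(2+\log k)\,\cL(\Topt,[n]).
\]
\end{theorem}

The complete proof is in Appendix~\ref{app:main}, and the idea is as follows. Suppose that $w$ rounds have been wasted, that $u$ clusters with total loss $U$ are uncovered, and that the covered clusters have total loss $H$. Two quantities do not increase in expectation. One is the average uncovered loss $A=U/u$. The other, $G$, is $H$ plus $\Kopt$ times the optimal loss of the uncovered clusters. We combine them into
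\[
\Phi=wA+(1+S_u)\,G.
\]
A wasted round raises $w$ by one, which costs at most $U/u$. A covering round lowers $S_u$ by $1/u$, which saves at least $H/u$ in expectation. The odds of the two kinds of round are $H:U$, and
\[
H\cdot\frac Uu-U\cdot\frac Hu=0.
\]
Hence $\E\,\Phi$ never increases. The initial value of $\Phi$ is at most the bound in the theorem. After $k$ rounds we have $w=u$, so the final value is at least $U+H$, the total loss.

\section{Generalization to Additional Services}\label{sec:extra}

A provider may deploy more than $k$ services while still being compared with the best $k$. The cancellation does not depend on how many rounds remain, so it applies here too.

\begin{theorem}\label{thm:extra}
Let $\Delta\ge1$ be an integer, and run Algorithm~\ref{alg} for $k+\Delta$ rounds. Under Assumptions~\ref{ass:unique} and~\ref{ass:triangle}, with $\Topt$ and $\Kopt$ still defined for $k$ services,
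\[
\E\,\cL(\Theta_{k+\Delta},[n])\le\Kopt\left(1+\log\Bigl(1+\frac k\Delta\Bigr)\right)\cL(\Topt,[n]).
\]
\end{theorem}

The proof is in Appendix~\ref{app:extra}.

\begin{remark}
Bounds of this kind are known for $k$-means++ \citep{wei,mrs,kn}. For $1\le\Delta\le2k$, \citet{mrs} multiply the single-cluster constant by $2+\frac1{2e}+\log\frac{2k}{\Delta}$. Their proof combines Dasgupta's argument with a second analysis of how long each cluster stays uncovered. The factor in Theorem~\ref{thm:extra} is smaller than this one and needs no second analysis. For powers of a metric, \citet{kn} obtain a sharper dependence on $k$ and $\Delta$ than ours, which is tight for metric $k$-median.
\end{remark}

\section{Conclusion}

The guarantee for AcQUIre follows from an estimate for one cluster, one use of Cauchy--Schwarz, and a cancellation between wasted and covering rounds. The logarithm enters through the choice of weight: for the two kinds of round to cancel, the weight on $G$ is made to fall by $1/u$ when one of $u$ uncovered clusters is covered. We have not tried to improve $\Kopt$. It would be interesting to know whether the better constants of \citep{reddy,kn} have short proofs for user-dependent losses.

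\begin{thebibliography}{10}

\bibitem[Arthur and Vassilvitskii(2007)]{av}
D.~Arthur and S.~Vassilvitskii.
\newblock $k$-means++: The advantages of careful seeding.
\newblock In \emph{SODA}, pages 1027--1035, 2007.

\bibitem[Bhattacharya et~al.(2020)]{bers}
A.~Bhattacharya, J.~Eube, H.~R\"oglin, and M.~Schmidt.
\newblock Noisy, greedy and not so greedy $k$-means++.
\newblock In \emph{ESA}, 2020. arXiv:1912.00653.

\bibitem[Bose et~al.(2024)]{bose}
A.~Bose, M.~Curmei, D.~L. Jiang, J.~Morgenstern, S.~Dean, L.~J. Ratliff, and M.~Fazel.
\newblock Initializing services in interactive ML systems for diverse users.
\newblock In \emph{NeurIPS}, 2024. arXiv:2312.11846.

\bibitem[Cohen-Addad et~al.(2020)]{clnss}
V.~Cohen-Addad, S.~Lattanzi, A.~Norouzi-Fard, C.~Sohler, and O.~Svensson.
\newblock Fast and accurate $k$-means++ via rejection sampling.
\newblock In \emph{NeurIPS}, 2020. arXiv:2012.11891.

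\bibitem[Dasgupta(2013)]{dasgupta}
S.~Dasgupta.
\newblock Lecture 3: Algorithms for $k$-means clustering.
\newblock Lecture notes, University of California, San Diego, 2013.

\bibitem[Ding et~al.(2024)]{ding}
L.~Ding, Z.~Chen, X.~Wang, and W.~Yin.
\newblock Efficient algorithms for sum-of-minimum optimization.
\newblock arXiv:2402.07070, 2024.

\bibitem[Kaplan and Naori(2026)]{kn}
H.~Kaplan and D.~Naori.
\newblock Tight bounds for $k$-median++ and improved bounds for $k$-means++.
\newblock arXiv:2611.18544, 2026.

\bibitem[Makarychev et~al.(2020)]{mrs}
K.~Makarychev, A.~Reddy, and L.~Shan.
\newblock Improved guarantees for $k$-means++ and $k$-means++ parallel.
\newblock In \emph{NeurIPS}, 2020. arXiv:2010.14487.

\bibitem[Reddy(2026)]{reddy}
A.~Reddy.
\newblock The exact approximation ratio of $k$-means++.
\newblock arXiv:2611.14573, 2026.

\bibitem[Wei(2016)]{wei}
D.~Wei.
\newblock A constant-factor bi-criteria approximation guarantee for $k$-means++.
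\newblock In \emph{NeurIPS}, 2016. arXiv:1605.04986.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\ell_i$ be the current loss of user $i$, and put $\ell_\cB=\sum_{i\in\cB}\ell_i$. Before the first round, set every $\ell_i$ equal to one constant larger than $\max_{i,j}\cL_i(\phi_j,\phi_i)$. Then every draw, including the first, picks $j$ with probability proportional to $\ell_j$ and replaces each $\ell_i$ by $\min\{\ell_i,\cL_i(\phi_j,\phi_i)\}$. At all times,
\begin{equation}\label{eq:lipschitz}
c_{ij}\,\ell_j\le\ell_i+\cL_i(\phi_j,\phi_i)\qquad\text{for all }i,j.
\end{equation}
Initially this holds by Remark~\ref{rem:c}. Later it follows from Assumption~\ref{ass:triangle}(i), with $i$ and $j$ exchanged, at the service $\theta$ that user $i$ currently uses.

In the two lemmas we fix the history before a round. Primes denote values after that round, and expectations are over its draw $j$.

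\begin{lemma}\label{lem:cluster}
Every cluster $\cB$ with $\ell_\cB>0$ satisfies $\E[\ell_\cB'\mid j\in\cB]\le\Kopt\,\cL(\Topt,\cB)$.
\end{lemma}

\begin{proof}
For $j\in\cB$, let $D_j=\sum_{i\in\cB}\cL_i(\phi_j,\phi_i)$. If $j$ is drawn, then $\ell'_\cB\le\min\{\ell_\cB,D_j\}$. Summing \eqref{eq:lipschitz} over $i\in\cB$ gives $\gamma_\cB\,\ell_j\le\ell_\cB+D_j\le2\max\{\ell_\cB,D_j\}$. The product of this minimum and this maximum is $\ell_\cB D_j$, so
\[
\E[\ell_\cB'\mid j\in\cB]\le\sum_{j\in\cB}\frac{\ell_j}{\ell_\cB}\min\{\ell_\cB,D_j\}\le\frac2{\gamma_\cB}\sum_{j\in\cB}D_j .
\]
By Assumption~\ref{ass:triangle}(ii) at $\theta_\cB$ and the symmetry of $c_{ij}$,
\[
\sum_{j\in\cB}D_j\le\sum_{i,j\in\cB}\frac{\cL_j(\theta_\cB,\phi_j)+\cL_i(\theta_\cB,\phi_i)}{c_{ij}}\le2\,\Gamma_\cB\,\cL(\Topt,\cB).\qedhere
\]
\end{proof}

\begin{definition}
A cluster is \emph{covered} once one of its users has been drawn. A round is \emph{covering} if it covers a new cluster, and \emph{wasted} otherwise. Let $w$ be the number of wasted rounds so far, and $u$ the number of uncovered clusters. Put
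\[
U=\sum_{\cB\text{ uncovered}}\ell_\cB,\qquad
H=\sum_{\cB\text{ covered}}\ell_\cB,\qquad
G=H+\Kopt\sum_{\cB\text{ uncovered}}\cL(\Topt,\cB).
\]
Let $A=U/u$, with $A=0$ when $u=0$. The \emph{potential} is
\begin{equation}\label{eq:potential}
\Phi=wA+(1+S_u)\,G.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:round}
In every round, $\E[\Phi']\le\Phi$.
\end{lemma}

\begin{proof}
A wasted round raises $w$ by one and leaves the same clusters uncovered. No loss increases, so $A'\le A$ and $G'\le G$, and hence
\begin{equation}\label{eq:wasted}
\Phi'\le\Phi+A.
\end{equation}
If $U=0$, then the round is wasted and $A=0$, so we are done. Assume $U>0$.

A covering round keeps $w$ and lowers $u$ by one. Given that the round is covering, each uncovered cluster $\cB$ is chosen with probability $\ell_\cB/U$, and in that case
\[
G'\le G+\ell_\cB'-\Kopt\,\cL(\Topt,\cB),\qquad U'\le U-\ell_\cB .
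\]
The first inequality and Lemma~\ref{lem:cluster} give $\E[G'\mid\text{covering}]\le G$. The second and Cauchy--Schwarz give
\[
\E[U'\mid\text{covering}]\le U-\frac1U\sum_{\cB\text{ uncovered}}\ell_\cB^2\le U-\frac Uu=(u-1)A.
\]
Thus $\E[A'\mid\text{covering}]\le A$; for $u=1$ this holds because $A'=0$. Since $G\ge H$, we get
\begin{equation}\label{eq:covering}
\E[\Phi'\mid\text{covering}]\le wA+(1+S_{u-1})\,G=\Phi-\frac Gu\le\Phi-\frac Hu .
\end{equation}

The round is wasted with probability $H/(H+U)$ and covering with probability $U/(H+U)$. By \eqref{eq:wasted} and \eqref{eq:covering},
\[
\E[\Phi']-\Phi\le\frac H{H+U}\cdot\frac Uu-\frac U{H+U}\cdot\frac Hu=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Phi_t$ for the potential after $t$ rounds. At the start, $w=0$, $u=k$ and $G=\Kopt\,\cL(\Topt,[n])$. After $k$ rounds exactly $k-w$ clusters are covered. So $u=w$, and $\Phi_k\ge U+H=\cL(\Theta_k,[n])$. By Lemma~\ref{lem:round},
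\[
\E\,\cL(\Theta_k,[n])\le\E\,\Phi_k\le\Phi_0=(1+S_k)\,\Kopt\,\cL(\Topt,[n]),
\]
and $1+S_k\le2+\log k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:extra}}\label{app:extra}

\begin{proof}
Add $\Delta$ empty clusters to $\mathcal C(\Topt)$. They are never covered, so $u\ge\Delta$ throughout. In \eqref{eq:potential}, replace the weight $1+S_u$ by $1+S_u-S_\Delta$, which is at least $1$. Lemma~\ref{lem:round} still holds, because its proof uses only that the weight is nonnegative and falls by $1/u$ in a covering round.

There are now $k+\Delta$ clusters and $k+\Delta$ rounds. So again $u=w$ at the end, and $\Phi_{k+\Delta}\ge U+H$. Therefore
\[
\E\,\cL(\Theta_{k+\Delta},[n])\le\Phi_0=(1+S_{k+\Delta}-S_\Delta)\,\Kopt\,\cL(\Topt,[n]).
\]
Finally, $S_{k+\Delta}-S_\Delta\le\int_\Delta^{k+\Delta}dx/x=\log(1+k/\Delta)$.
\end{proof}

\end{document}
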